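# HOW SHARP CAN LOWER BOUNDS FOR THE QUADRATIC SEMI-ASSIGNMENT PROBLEM BE?

Claude

*Autonomous unpublished manuscript*

**Abstract** - We consider the assignment of $n$ elements to $m<n$ subsets, with nonnegative linear costs and with interaction costs between $1$ and a constant $\rho$. A simple polynomial-time bound is always within a factor $\rho$ of the optimum. Assuming the Almost-Exponential Time Hypothesis, we show that no polynomial-time bound guarantees a smaller constant factor. Quasi-polynomial time essentially halves the factor. For arbitrary nonnegative linear costs and $m=o(n)$, a linear program of size $n^{O(\log n)}$ is within a factor $\rho/2+2+\varepsilon$ of the optimum, while every factor below $(\rho+1)/2$ is NP-hard to guarantee. When the linear costs depend only on the subset, the factor $(\rho+1)/2+\varepsilon$ is attained in quasi-polynomial time for all $m<n$.

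**Key Words:** *Quadratic semi-assignment problem - Lower bounds - Dependent rounding - Hardness of approximation.*

## 1. Introduction

Let $N$ be a set of $n$ elements, to be distributed among $m<n$ possibly empty subsets. Placing $i$ in subset $k$ costs $b_{ik}\ge 0$, and placing $i$ and $j$ together costs $a_{ij}=a_{ji}>0$. The Quadratic Semi-Assignment problem is

$$\text{(QSA)}\qquad \min\Big\{\sum_k\sum_{i<j}a_{ij}x_{ik}x_{jk}+\sum_{i,k}b_{ik}x_{ik}\ :\ \sum_kx_{ik}=1,\ x_{ik}\in\{0,1\}\Big\}.$$

We write $v$ for its optimal value. A bound $LB$ has *ratio* $r$ if $LB\le v\le r\,LB$ on every instance considered.

Gallo, Moretti Tomasin and Sorato [9] relaxed QSA to the problem $R_1$, in which $b_{ik}=\beta_k$ depends only on the subset. From $R_1$ they derived bounds that look only at the cardinalities of the subsets. They found experimentally that the behavior of these bounds depends strongly on the range of the costs. This suggests the question studied here: for a given range, how sharp can an efficiently computable bound be?

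Without a restriction on the range, no constant ratio is possible in polynomial time unless P=NP [14], [12]. For $b=0$, a bounded range and fixed $m$, the approximation schemes for dense problems apply [1]. For $b=0$ and metric costs, QSA is min-sum clustering, which has an $O(\log n)$-approximation [4] and a published inapproximability factor of $1.415$ [6].

Throughout, $m$ is part of the input and the costs are scaled so that

$$1\le a_{ij}\le\rho .$$

The numbers $\rho>1$ and $\varepsilon>0$ are fixed, and implied constants may depend on them. Running times omit a factor polynomial in the input length. We prove the following.

**A.** Ratio $\rho$ is attainable in polynomial time (Proposition 2.1). Under the Almost-Exponential Time Hypothesis, stated in Section 6, no smaller constant ratio is attainable in time $n^{(\log n)^c}$ with $c<1/3$ (Theorem 6.1).

**B.** For arbitrary $b\ge0$, a bound of ratio
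$$(1+\varepsilon)\Big(\frac{\rho}{2}\cdot\frac{n}{n-m}+2\Big)$$
is computable in time $n^{O(\log n)}$ (Theorem 4.1). Every constant ratio below $(\rho+1)/2$ is NP-hard to attain (Theorem 6.2).

**C.** For $R_1$ and all $m<n$, ratio $(\rho+1)/2+\varepsilon$ is attainable in time $n^{O(\log n)}$ (Theorem 5.1).

Both hardness results hold already for $b=0$, $a_{ij}\in\{1,\rho\}$ and $m\le n^{2/3}$. Taking $\rho=2$ in A shows, under the same hypothesis, that metric min-sum clustering has no polynomial-time approximation with a constant factor below $2$.

The main difficulty is in B. Linear costs can confine each element to a short list of subsets, so elements cannot be moved freely to restore the cardinalities. We give a rounding that preserves every assignment probability exactly and still controls the number of unwanted pairs.

Several ingredients come from earlier work. The sampling in Section 3 follows [1] and [3]. Section 4 builds on exponential clocks [5] and on rounding with strong negative correlation [2], [11]; we also recall Dirichlet variables being used for the latter purpose by Harris and coauthors. Here the Dirichlet weights are placed on overlapping sets of elements. The reductions start from [13] and from the extension [7] of Feige's theorem [8]. Coverage problems were used for min-sum clustering in [6].

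## 2. A simple bound

Let $LB_4$ be the optimal value of QSA after every $a_{ij}$ is replaced by $1$. (The names $LB_0,\dots,LB_3$ are used in [9].)

**Proposition 2.1** - *$LB_4$ has ratio $\rho$ and is computable in polynomial time.*

*Proof.* The replacement does not increase the cost of any assignment, and it divides that cost by at most $\rho$. The new problem is a minimum cost flow problem. Each element sends one unit to a subset $k$ at cost $b_{ik}$, and each subset is joined to the sink by unit arcs of costs $0,1,\dots,n-1$. ◊

For $R_1$, the bound $LB_3$ of [9] minimizes $\sum_k\alpha_{(k)}\binom{y_k}2+\sum_k\beta_ky_k$ over the cardinalities $y_k$, with coefficients $\alpha_{(k)}\ge1$. Hence $LB_3\ge LB_4$, and $LB_3$ also has ratio $\rho$ on $R_1$.

## 3. A relaxed problem

A *fractional assignment* is a family $\mu=(\mu_1,\dots,\mu_m)$ of probability distributions on subsets $C\subseteq N$ such that the numbers $x_{ik}=\mu_k(i\in C)$ satisfy $\sum_kx_{ik}=1$. Put $x_{ijk}=\mu_k(i,j\in C)$ and

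$$P=\sum_k\sum_{i<j}x_{ijk},\qquad Q=\sum_k\sum_{i<j}a_{ij}x_{ijk},\qquad L=\sum_{i,k}b_{ik}x_{ik}.$$

Note that $P\le Q$. We shall construct a linear program that approximately minimizes $Q+L$. We use the following result.

**Dependent rounding [10].** Values in $[0,1]$ on the edges of a bipartite graph can be randomly rounded to $\{0,1\}$ with three properties. Expectations are preserved. The sum at each vertex is rounded to its floor or its ceiling. Two edges at a common vertex are both chosen with probability at most the product of their values.

Let $A=(a_{ij})$, with zero diagonal. Fix $0<\eta\le1/4$ and put $t=\lceil2\rho^2\eta^{-2}\ln(4n)\rceil$. A *signature* is a pair $\sigma=(s,g)$, where $0\le s\le n$ is an integer and $g$ is $s/t$ times a sum of $t$ columns of $A$, repetitions allowed. There are $n^{O(\log n)}$ signatures. Define

$$X_\sigma=\Big\{x\in[0,1]^n:\ \sum_ix_i=s,\ \|Ax-g\|_\infty\le\eta(s-1)_+\Big\},\qquad \ell_\sigma(x)=\tfrac12\,g^Tx-\eta\binom s2 .$$

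**Proposition 3.1** - *The incidence vector of every set $S\subseteq N$ lies in some $X_\sigma$. For $x\in X_\sigma$,*
$$(1-2\eta)\,\tfrac12x^TAx\le\ell_\sigma(x)\le\tfrac12x^TAx. \tag{1}$$

*Proof.* Choose the $t$ columns independently and uniformly from $S$. If $|S|\le1$ there is no error. Otherwise Hoeffding's inequality shows that each coordinate of $g$ differs from its mean by more than $\eta s/2\le\eta(s-1)$ with probability at most $1/(2n)$. So some choice is good in all coordinates.

For (1), use $|x^TAx-g^Tx|\le\eta s(s-1)$ and $x^TAx\ge s^2-\sum_ix_i^2\ge s(s-1)$. ◊

Let $\bar s$ be an upper bound on the cardinalities in an optimal assignment, for instance $\bar s=n$. Using only signatures with $s\le\bar s$, let $LB_5$ be the optimal value of

$$\min\ \sum_{k,\sigma}w_{k\sigma}\Big(\ell_\sigma(x^{k\sigma})+\sum_ib_{ik}x^{k\sigma}_i\Big)$$
$$\text{subject to}\quad w\ge0,\quad \sum_\sigma w_{k\sigma}=1\ \ \forall k,\quad \sum_{k,\sigma}w_{k\sigma}x_i^{k\sigma}=1\ \ \forall i,\quad x^{k\sigma}\in X_\sigma\text{ if }w_{k\sigma}>0 .$$

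In the variables $w_{k\sigma}$ and $w_{k\sigma}x^{k\sigma}$ this is a linear program of size $n^{O(\log n)}$.

**Proposition 3.2** - *$LB_5\le v$. Moreover, some fractional assignment, supported on sets of at most $\bar s$ elements, satisfies $(1-2\eta)(Q+L)\le LB_5$.*

*Proof.* The first claim follows by applying Proposition 3.1 to the subsets of an optimal assignment.

For the second, take an optimal solution of the program. To sample from $\mu_k$, choose $\sigma$ with probability $w_{k\sigma}$ and apply dependent rounding to $x=x^{k\sigma}$ on a star. The resulting set has exactly $s$ elements, has marginals $x$, and has expected interaction cost at most $\frac12x^TAx$. Now apply (1). ◊

## 4. Evaluation of $LB_5$ for arbitrary linear costs

Fix a fractional assignment. The following procedure rounds it, with all random choices independent.

**Procedure ROUND**

1. For each $k$, draw weights $\omega_k(C)$ on the support of $\mu_k$ from the Dirichlet distribution with parameters $\mu_k(C)$. Put $y_{ik}=\sum_{C\ni i}\omega_k(C)$.
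2. Whenever $x_{ik}>0$, draw $B_{ik}$ from the distribution $\mathrm{Beta}(1,x_{ik})$. Otherwise put $B_{ik}=1$. Put $Y_{ik}=B_{ik}y_{ik}$.
3. Assign $i$ to the subset $W_i$ for which $Y_{ik}$ is largest.

We use standard properties of the Dirichlet distribution. Sums of weights over disjoint groups are again Dirichlet. The proportions inside a group are independent of its total. Finally, if $y,y'$ are the totals of disjoint groups with parameters $p,p'>0$, and all parameters sum to $1$, then

$$E\,y^{\alpha}y'^{\,\gamma}=\frac{\Gamma(p+\alpha)\,\Gamma(p'+\gamma)}{\Gamma(p)\,\Gamma(p')\,\Gamma(1+\alpha+\gamma)}. \tag{2}$$

**Proposition 4.1** - *$\Pr(Y_{ik}<u)=u^{x_{ik}}$ for $0<u\le1$, and $\Pr(W_i=k)=x_{ik}$.*

*Proof.* Let $p=x_{ik}$. The case $p=0$ is trivial. For $p>0$,

$$E\,y_{ik}^\alpha=\frac{\Gamma(p+\alpha)}{\Gamma(p)\Gamma(1+\alpha)},\qquad E\,B_{ik}^\alpha=\frac{\Gamma(1+\alpha)\Gamma(1+p)}{\Gamma(1+p+\alpha)}. \tag{3}$$

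So $E\,Y_{ik}^\alpha=p/(p+\alpha)$, which identifies the distribution. The variables $Y_{il}$ are independent for different $l$, and $\sum_{l\ne k}x_{il}=1-p$. Hence $\Pr(W_i=k)=E\,Y_{ik}^{1-p}=p$. ◊

For all $i,j$, with $x_{iik}=x_{ik}$, define

$$h_{ijk}=\frac{x_{ik}x_{jk}-x_{ijk}}{2-x_{ik}-x_{jk}}+\frac{x_{ijk}}2 ,$$

where the fraction is read as $0$ if $x_{ik}=x_{jk}=1$. In all other cases

$$h_{ijk}=\frac{x_{ik}(x_{jk}-x_{ijk})+x_{jk}(x_{ik}-x_{ijk})}{2\,(2-x_{ik}-x_{jk})}, \tag{4}$$

so $h_{ijk}\ge0$ always.

**Proposition 4.2** - *For $i\ne j$, $\ \Pr(W_i=W_j)\le\sum_k(2x_{ijk}+h_{ijk})$.*

*Proof.* Write $p_k=x_{ik}$, $q_k=x_{jk}$ and $c_k=x_{ijk}$. If $\sum_kc_k=1$ the claim is trivial. Otherwise some $k$ has $q_k>c_k$; call such a $k$ *active*.

Let $y'_k$ be the total $\omega_k$-weight of the sets that contain $j$ but not $i$. Put $Y'_k=B_{jk}y'_k\le Y_{jk}$. Let $W'$ be the index maximizing $Y'_k$, which is almost surely active. For active $k$ put $e_k=E\,(Y'_k)^{1-q_k}$, and let $d=1-\sum_ke_k$. All sums involving $e_k$ or $Y'_k$ run over active $k$.

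*Step 1: $W'$ usually equals $W_j$.* The ratio $R=y'_k/y_{jk}$ is independent of $Y_{jk}$, lies in $[0,1]$, and has mean $(q_k-c_k)/q_k$. Therefore

$$e_k=q_k\,E\,R^{1-q_k}\ge q_k-c_k. \tag{5}$$

By Proposition 4.1, $e_k$ is the probability that $Y'_k>Y_{jl}$ for all $l\ne k$. On this event $W_j=W'=k$. Hence $\Pr(W_j\ne W')\le d$.

*Step 2: negative dependence.* Given $y_{il}$, the variable $y'_l$ equals $(1-y_{il})Z$ with $Z$ independent of $y_{il}$. So, given $y_{il}$, the events $\{Y_{il}<u\}$ and $\{Y'_l<u'\}$ are independent. The conditional probability of the first is nonincreasing in $y_{il}$, and that of the second is nondecreasing. Chebyshev's association inequality gives

$$\Pr(Y_{il}<u,\ Y'_l<u')\le\Pr(Y_{il}<u)\Pr(Y'_l<u').$$

Put $F_k(u)=\prod_{l\ne k}\Pr(Y'_l<u)$. By independence of the subsets,

$$\Pr(W_i=W')\le\sum_kE\big[Y_{ik}^{1-p_k}F_k(Y'_k)\big].$$

We have $F_k(u)\ge u^{1-q_k}$, because $Y'_l\le Y_{jl}$. We also have $\sum_kE\,F_k(Y'_k)=1$ and $Y_{ik}^{1-p_k}\le1$. It follows that

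$$\Pr(W_i=W')\le d+\sum_kE\big[Y_{ik}^{1-p_k}(Y'_k)^{1-q_k}\big].$$

*Step 3: the moment.* Drop the index $k$. By (2) and (3), $e=\Gamma(1-c)\Gamma(1+q)/\Gamma(q-c)$ and

$$E\big[Y_i^{1-p}(Y')^{1-q}\big]=p\,\psi\,e,\qquad \psi=\frac{\Gamma(2-p)\Gamma(2-q)}{\Gamma(3-p-q)} .$$

The left side is at most $e$, so $p\psi\le1$. Since $k$ is active, $p+q<2$. Log-convexity of $\Gamma$ gives $\Gamma(2-p)\Gamma(2-q)\le\Gamma(2)\Gamma(2-p-q)$, and so $\psi\le1/(2-p-q)$.

Combining the three steps with (5),

$$\Pr(W_i=W_j)\le2-\sum_ke_k(2-p_k\psi_k)\le2\sum_kc_k+\sum_{k\text{ active}}\frac{p_k(q_k-c_k)}{2-p_k-q_k}.$$

Average this inequality with the one obtained by exchanging $i$ and $j$, and use (4). ◊

**Proposition 4.3** - *For each $k$, $\ \sum_{i<j}h_{ijk}\le\frac14E_{\mu_k}|C|^2$.*

*Proof.* The number $x_{ijk}-x_{ik}x_{jk}$ is the covariance of the events $i\in C$ and $j\in C$. It vanishes if $x_{ik}=1$ or $x_{jk}=1$. Summing over all ordered pairs, including $i=j$, we get

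$$\sum_{i,j}h_{ijk}=\tfrac12E_{\mu_k}|C|^2-\int_0^\infty\operatorname{Var}_{\mu_k}\Big(\sum_{i\in C}e^{-\tau(1-x_{ik})}\Big)\,d\tau\le\tfrac12E_{\mu_k}|C|^2 .$$

The terms are symmetric in $i,j$, and the diagonal terms are nonnegative. ◊

**Theorem 4.1** - *For arbitrary $b\ge0$, every fractional assignment satisfies*
$$v\le L+2Q+\frac{\rho\,n}{2(n-m)}\,P .$$
*Consequently $LB_5$ has ratio $\dfrac1{1-2\eta}\Big(\dfrac{\rho\,n}{2(n-m)}+2\Big)$.*

*Proof.* By Proposition 4.1, the expected linear cost of ROUND is $L$. Put $T=\sum_kE_{\mu_k}|C|^2=2P+n$. By Propositions 4.2 and 4.3, the expected interaction cost is at most

$$2Q+\rho\sum_k\sum_{i<j}h_{ijk}\le2Q+\rho T/4 .$$

The Cauchy-Schwarz inequality gives $T\ge n^2/m$. So $2P=T-n\ge T(1-m/n)$, which proves the first claim. The second follows from $P\le Q$ and Proposition 3.2. ◊

## 5. Evaluation of $LB_5$ for the problem $R_1$

In $R_1$ a group of elements can be moved between subsets at a linear cost that depends only on its size. This allows an exact constant, for all cardinalities. We first cut $N$ into pieces and then pack the pieces.

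In a uniform random permutation of $s$ objects, the cycles longer than $\theta$ contain $(s-\theta)_+$ objects on average. The next result reproduces this law from any fractional partition, however its sets overlap.

**Proposition 5.1** - *Let $x_C\ge0$ be weights on sets of at most $s$ elements, with $\sum_{C\ni i}x_C=1$ for every $i$. There is a random partition of $N$ into pieces, each labelled by a set $C$ containing it, such that:*

*(a) for $i\in C$, the piece of $i$ has label $C$ with probability $x_C$;*

*(b) for each integer $\theta\ge0$, the number $M_\theta$ of elements in pieces larger than $\theta$ has mean $\Phi_\theta=\sum_Cx_C(|C|-\theta)_+$ and variance at most $2s\Phi_\theta$.*

*Proof.* We remove pieces one at a time. Let $U\neq\emptyset$ be the set of remaining elements, and put $\Phi_\theta(U)=\sum_Cx_C(|C\cap U|-\theta)_+$.

Consider the following Markov chain on pairs $(C,S)$ with $\emptyset\ne S\subseteq C\cap U$. From $(C',S')$, choose $i\in S'$ uniformly, and choose $C\ni i$ with probability $x_C$. Put $z=|C\cap U|$ and $d=|C\cap S'|$. Choose $f$ uniformly in $\{z-d+1,\dots,z\}$, and let $S$ be a uniform $f$-subset of $C\cap U$.

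Each admissible pair $(C,f)$ has probability $x_C/|S'|$. Hence

$$\Pr(|S|>\theta\mid S')=\frac{\Phi_\theta(U)-\Phi_\theta(U\setminus S')}{|S'|}. \tag{6}$$

Call a distribution $\pi$ on the pairs *even* if
$$\sum_{S\ni i}\frac{\pi(C,S)}{|S|}=\frac{x_C}{|U|}\qquad\text{for all }C\text{ and all }i\in C\cap U.$$
One even distribution gives the pair $(C,C\cap U)$ probability $x_C|C\cap U|/|U|$.

The chain preserves evenness. Indeed, starting from an even distribution, the element $i$ is uniform in $U$. So $C$ has probability $x_C|C\cap U|/|U|$, and given $C$, a uniform element of $S$ is uniform in $C\cap U$. The even distributions form a compact convex set, so one of them, $\pi$, is stationary.

Draw the next piece $S$ and its label $C$ with probability proportional to $\pi(C,S)/|S|$. By evenness, given that $i$ is removed at this step, its label is $C$ with probability $x_C$. This proves (a).

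By stationarity and (6), the two quantities

$$\xi=|S|\,\mathbf 1_{\{|S|>\theta\}},\qquad \xi'=\Phi_\theta(U)-\Phi_\theta(U\setminus S)$$

have the same conditional mean. Over all steps they sum to $M_\theta$ and $\Phi_\theta$ respectively. So $M_\theta-\Phi_\theta$ is a sum of martingale differences. Both $\xi$ and $\xi'$ lie in $[0,s]$, so $(\xi-\xi')^2\le s(\xi+\xi')$. This proves (b). ◊

**Proposition 5.2** - *Consider bins of integer capacities $y_k$. Put $G_\theta=\sum_k(y_k-\theta)_+$ and $\Delta=\max_{\theta\ge1}(M_\theta-G_\theta)_+$. The pieces of size at least $2$ can be packed into the bins, except for pieces of total size at most $\Delta$.*

*Proof.* Take the pieces in nonincreasing order of size, and skip a piece if it fits nowhere. Let the last skipped piece have size $f$. At that moment every bin has at most $f-1$ free places, so at least $G_{f-1}$ elements are packed. The pieces considered so far contain at most $M_{f-1}$ elements. ◊

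**Theorem 5.1** - *For $R_1$, with arbitrary $\beta_k\ge0$ and $m<n$, a bound of ratio $(\rho+1)/2+\varepsilon$ is computable in time $n^{O(\log n)}$.*

*Proof.* Order the subsets so that $\beta_1\le\dots\le\beta_m$. The bound $V=LB_4$ is the sum of the $n$ smallest numbers $\beta_k+j$, over all $k$ and all integers $j\ge0$. Let $\lambda$ be the largest of these $n$ numbers. Since $m<n$, we have $\lambda\ge1$.

The numbers chosen for any one subset have average at least $(\lambda-1)/2$. Hence

$$n\lambda\le4V\quad\text{if }\lambda\ge2. \tag{7}$$

An assignment of fewer than $n$ elements has a subset $k$, of some cardinality $y$, with $\beta_k+y\le\lambda$. So one more element can always be added at cost at most $\rho\lambda$. Removing an element from a subset of cardinality $y$ saves at least $y-1$. Therefore all cardinalities in an optimal assignment are at most $s=1+\lfloor\rho\lambda\rfloor\le2\rho\lambda$.

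Let $J\ge2$ be a large integer. The implied constants in the error terms below depend only on $\rho$.

*Case 1: $V\ge J^4\lambda^2$.* Use $LB_5$ with $\bar s=s$, and take $\mu$ from Proposition 3.2. Put $T_f=\sum_k\mu_k(|C|\ge f)$. Give subset $k$ the capacity $y_k=|\{f\ge1:T_f\ge k\}|$.

The subsets of capacity at least $f$ are exactly the first $\lfloor T_f\rfloor$. Summing over $f$ gives

$$\sum_k\beta_ky_k\le L,\qquad\sum_k\binom{y_k}2\le P,\qquad n-s\le\sum_ky_k\le n,\qquad G_\theta\ge\Phi_\theta-s,$$

where $\Phi_\theta$ refers to the weights $x_C=\sum_k\mu_k(C)$.

Draw pieces by Proposition 5.1 and pack them by Proposition 5.2. Fill the free places arbitrarily, and add the at most $s$ remaining elements one at a time. The skipped pieces contain at most $s\Delta/2$ pairs. So the cost is at most

$$L+\rho P-\sum_{\text{pieces }S}\ \sum_{i<j\in S}(\rho-a_{ij})+\rho s\Delta/2+\rho\lambda s .$$

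The number of pairs inside pieces is $\frac12\sum_{\theta\ge1}M_\theta$. By (b) its mean is $\frac12\sum_{\theta\ge1}\Phi_\theta=P/2$. By (a), the sum of $a_{ij}-1$ over these pairs has mean at most $Q-P$. Therefore

$$v\le L+Q+\frac{\rho-1}2P+\frac{\rho s}{2}E\Delta+\rho\lambda s. \tag{8}$$

To bound $E\Delta$, divide $[0,\Phi_1]$ into $J$ equal intervals, and group the values $\theta\ge1$ by the interval containing $\Phi_\theta$. If $\theta_0$ is the least value in the group of $\theta$, then $M_\theta-\Phi_\theta\le M_{\theta_0}-\Phi_{\theta_0}+\Phi_1/J$. By (b),

$$E\Delta\le s+\Phi_1/J+J\sqrt{2s\Phi_1}.$$

Next, $\lambda\Phi_1=O(V)$. For $\lambda\ge2$ this follows from $\Phi_1\le n$ and (7). For $\lambda<2$ it follows from $\Phi_1\le P\le2LB_5\le2\rho V$. So the last two terms of (8) are
$$O\big(\lambda^2+V/J+J\lambda\sqrt V\big)=O(v/J).$$
Since $P\le Q$, we obtain

$$v\le\frac{\rho+1}{2}\cdot\frac{LB_5}{1-2\eta}+O(v/J).$$

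*Case 2: $V<J^4\lambda^2$.* Put $\tau=\lambda/J$, and call a subset *large* if it has more than $1+\tau$ elements. A large subset costs more than $\tau^2/2$. So an optimal assignment has at most $2\rho J^6$ large subsets.

Enumerate their indices and signatures. For each choice, solve the following linear program over $x\ge0$ with $\sum_kx_{ik}=1$. The column of each large subset lies in its $X_\sigma$, and every other column has sum at most $1+\lfloor\tau\rfloor$. The objective is the linear cost plus the terms $\ell_\sigma$ of the large subsets. By Proposition 3.1, the least value $LB'$ obtained is at most $v$.

Apply dependent rounding to the best solution. By (1), the linear cost and the interaction cost of the large subsets total at most $LB'/(1-2\eta)$ in expectation. The other subsets have interaction cost at most $\rho\lfloor\tau\rfloor n/2$. This is $0$ if $\tau<1$, and otherwise it is at most $2\rho V/J$ by (7). Hence $v\le LB'/(1-2\eta)+O(v/J)$.

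Taking $J$ large and $\eta$ small completes the proof. ◊

## 6. Limits on all bounds

Given a graph $H$ on $n=ms$ vertices, put $b=0$, and let $a_{ij}=1$ on edges and $a_{ij}=\rho$ on non-edges. Write $e(S)$ for the number of edges inside $S$. Let $\delta\le1/8$ be the reciprocal of an integer.

If $H$ splits into $m$ cliques of size $s$, then $v\le ns/2$. Suppose instead that every partition $S_1,\dots,S_m$ satisfies

$$\sum_ke(S_k)\le\kappa\,\frac{ns}2+4\delta\sum_k|S_k|^2. \tag{9}$$

The cost of the partition is $\rho\sum_k\binom{|S_k|}2-(\rho-1)\sum_ke(S_k)$, and $\sum_k|S_k|^2\ge ns$. Hence

$$v\ge\frac{ns}2\Big(\rho-(\rho-1)(\kappa+8\delta)-\frac\rho s\Big). \tag{10}$$

We shall obtain (9) with $\kappa=0$ and with $\kappa=1/2$, in both cases with $s\ge1/\delta$. In both constructions, $H$ is a union of graphs placed on vertex sets called *blocks*. We write $e_B$ for the edge count in the graph of block $B$.

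**Proposition 6.1** - *Suppose each vertex lies in at most $D$ blocks, and any two blocks share at most $\omega=\delta^2s/D^2$ vertices. Then for every vertex set $S$ there are disjoint sets $Z_B\subseteq S\cap B$ with*
$$e(S)\le\sum_Be_B(Z_B)+\delta|S|(|S|+s).$$

*Proof.* Order the blocks $B_1,B_2,\dots$ by nonincreasing $|S\cap B_j|$. Let $Z_j$ consist of the vertices of $S\cap B_j$ that lie in no earlier block. Put $J=D/\delta$.

For $j\le J$ we have $|(S\cap B_j)\setminus Z_j|\le J\omega$. For $j>J$,
$$|S|\ge\sum_{l\le J}|Z_l|\ge J(|S\cap B_j|-J\omega).$$
In both cases $|(S\cap B_j)\setminus Z_j|\le|S|/J+J\omega$.

So at most $(|S|/J+J\omega)\,|S\cap B_j|$ edges of block $j$ lie inside $S$ but not inside $Z_j$. Sum over $j$ and use $\sum_j|S\cap B_j|\le D|S|$. ◊

Over a partition, the error terms $\delta|S_k|(|S_k|+s)$ add up to at most $2\delta\sum_k|S_k|^2$.

The *Almost-Exponential Time Hypothesis* (Almost-ETH) states that, for every $\gamma>0$, 3SAT with $M$ clauses cannot be decided in time $O(2^{M^{1-\gamma}})$ [13, Hypothesis 3 and Lemma 4]. We need the following consequence of [13, Theorems 6 and 7]. It is obtained by taking the parameter $\ell$ there to be a large constant times the $3/4$ power of the number of variables.

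**Dense subgraphs [13].** For fixed $\delta$, a 3SAT formula with $M$ clauses can be transformed, in time $2^{M^{3/4+o(1)}}$, into a graph $G$ on $\{1,\dots,K\}\times\mathbb Z_t$ with $K\ge\delta^{-2}$. If the formula is satisfiable, $G$ has a clique of the form $\{(u,g(u)):1\le u\le K\}$. Otherwise any $K$ vertices span at most $\delta^2K^2/2$ edges.

**Theorem 6.1** - *Assume Almost-ETH, and fix $r<\rho$ and $c<1/3$. No bound of ratio $r$ is computable in time $n^{(\log n)^c}$. This holds even for $b=0$, $a_{ij}\in\{1,\rho\}$ and $m\le n^{2/3}$.*

*Proof.* Choose a prime $q$ between $(Kt)^3/\delta^2$ and twice this number. The vertices of $H$ are the triples $(u,\alpha,h)$, where $(u,\alpha)$ is a vertex of $G$ and $h$ is a polynomial of degree at most $1$ over $\mathbb F_q$.

For $j\in\{0,\dots,t-1\}$ and $w\in\mathbb F_q$, the block $B_{jw}$ consists of the triples with $h(j)=w$. In this block, $(u,\alpha,h)$ *represents* the vertex $(u,\alpha+j)$ of $G$. Two triples of a block are joined if they represent equal or adjacent vertices. Each vertex of $G$ has $q$ representatives in each block.

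Put $m=tq$ and $s=Kq$. Then $n=Ktq^2=ms$ and $m\le n^{2/3}$. Each triple lies in $t$ blocks, and two blocks share at most $Kt\le\delta^2s/t^2$ triples. So Proposition 6.1 applies.

Suppose the formula is satisfiable. In each block, the representatives of the clique of $G$ form a clique of size $s$. A triple $(u,\alpha,h)$ belongs to exactly one of these cliques, namely the one with $j\equiv g(u)-\alpha \pmod t$ and $w=h(j)$. Thus $H$ splits into $m$ cliques.

Suppose it is unsatisfiable. For $Z\subseteq B$, let $\xi$ record, for each vertex of $G$, the fraction of its representatives that lie in $Z$. If $A_G$ is the adjacency matrix of $G$, then
$$2e_B(Z)\le q^2\,\xi^T(A_G+I)\,\xi .$$

This form is convex along every direction that transfers mass between two coordinates. Hence, among vectors with entries in $[0,1]$ and sum $K$, it is maximized at a $0$-$1$ vector. There it is at most $\delta^2K^2+K\le2\delta^2K^2$. By monotonicity and homogeneity,
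$$e_B(Z)\le\delta^2\max(|Z|,s)^2 .$$

Taking the geometric mean with $e_B(Z)\le|Z|^2$ gives $e_B(Z)\le\delta|Z|(|Z|+s)$. Together with Proposition 6.1, this yields (9) with $\kappa=0$.

By (10), for small $\delta$ a bound of ratio $r$ decides satisfiability. Since $\log n\le M^{3/4+o(1)}$, the total time would be at most $2^{M^{3(1+c)/4+o(1)}}$, taking $c\ge0$ without loss of generality. This contradicts Almost-ETH. ◊

The second construction starts from the following result.

**Coverage [7, Proposition 3.2].** Fix $\Lambda>1$ and $0<\delta<1/e$. Given $K$ and sets $T_1,\dots,T_D\subseteq U$, each of size $|U|/K$, it is NP-hard to distinguish between the following cases:

- some $K$ of the sets cover $U$;
- for every $j\le\Lambda K$, any $j$ sets cover at most a fraction $1-e^{-j/K}+\delta$ of $U$.

We take $\Lambda=\ln(1/\delta)$, so that the estimate in the second case holds for all $j\ge0$. We may assume $K\le D$.

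**Theorem 6.2** - *For fixed $r<(\rho+1)/2$, computing a bound of ratio $r$ is NP-hard. This holds even for $b=0$, $a_{ij}\in\{1,\rho\}$ and $m\le n^{2/3}$.*

*Proof.* Choose a prime $q$ between $D^2/\delta^2$ and twice this number. Choose a constant $d\ge3$ with $\Lambda^d/d!\le\delta$. The vertices of $H$ are the pairs $(u,h)$, where $u\in U$ and $h$ is a polynomial of degree less than $d$ over $\mathbb F_q$. Each block

$$B_{lw}=\{(u,h):u\in T_l,\ h(l)=w\},\qquad 1\le l\le D,\ w\in\mathbb F_q,$$

carries a complete graph.

The blocks have size $s=q^{d-1}|U|/K$, and two of them share at most $s/q$ vertices. So Proposition 6.1 applies. Put $m=Kq$, so that $n=ms$ and $m\le n^{2/3}$.

If $K$ sets cover $U$, they are disjoint, and their $m$ blocks split $H$ into cliques.

In the other case, we claim that any $j$ blocks cover at most

$$n\,(1-e^{-j/m}+2\delta) \tag{11}$$

vertices. Let $\pi_l$ be the fraction of values $w$ for which $B_{lw}$ is chosen. For fixed $u$ and uniform $h$, the events "$B_{l,h(l)}$ is chosen" are $d$-wise independent and have probabilities $\pi_l$. So $(u,h)$ is covered with probability at most

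$$1-\prod_{l:\,u\in T_l}(1-\pi_l)+\delta .$$

Indeed, this is trivial if these $\pi_l$ sum to at least $\Lambda$. Otherwise the Bonferroni bounds of orders $d-1$ and $d$ are the same as for independent events, and they differ by at most $\Lambda^d/d!$.

The average over $u$ of $1-\prod(1-\pi_l)$ is the expected covered fraction of $U$ when each $T_l$ is chosen independently with probability $\pi_l$. The expected number of chosen sets is $j/q$. The coverage estimate and Jensen's inequality now give (11).

Apply Proposition 6.1 to each part of a partition, and let $z_1,z_2,\dots\le s$ be the sizes of all the resulting sets $Z_B$. These sets are disjoint and each lies in a block, so any $j$ of them have total size at most (11). For $0<y\le1$ it follows that

$$\sum_l(z_l-ys)_+\le n\max_{\tau\ge0}\,(1-e^{-\tau}-\tau y+2\delta)=n\,(1-y+y\ln y+2\delta).$$

Therefore

$$\sum_l\frac{z_l^2}{2}=s\int_0^1\sum_l(z_l-ys)_+\,dy\le ns\Big(\frac14+2\delta\Big).$$

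This gives (9) with $\kappa=1/2$. For small $\delta$, the theorem follows from (10). ◊

## 7. Conclusions

For interaction costs between $1$ and $\rho$, the results can be summarized as follows.

i) Under Almost-ETH, the best constant ratio of a polynomial-time bound for QSA is exactly $\rho$. On $R_1$ this ratio is already attained by the bound $LB_3$ of [9].

ii) For QSA with arbitrary nonnegative linear costs and $m=o(n)$, quasi-polynomial time gives ratio $\rho/2+2+\varepsilon$. No constant below $\rho/2+1/2$ is attainable in such time unless all of NP has quasi-polynomial algorithms.

iii) For $R_1$ the two thresholds are exactly $(\rho+1)/2$ and $\rho$. Under Almost-ETH, attaining a ratio strictly between them is neither possible in polynomial time nor NP-hard.

We have not closed the additive gap of $3/2$ in (ii). In particular, for arbitrary linear costs Theorem 4.1 does not improve on $\rho$ when $\rho\le4$ or $n\le2m$. The bound $LB_5$ is intended to locate the limits of what can be certified, and we make no claim about its usefulness in branch and bound codes.
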